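# A Bayesian Stopping Rule for Markov Chain Simulation with Unknown Mixing Time

Claude

*Autonomous unpublished manuscript*

### Abstract

Posterior probabilities in large belief networks are often estimated by running a Markov chain. Rigorous rules for stopping such a simulation have required a bound on the mixing time, special structure in the chain, or exact samples from the posterior of interest. We show that none of these is needed when the evidence is distributed as the network predicts. We construct a rule that, for every network and every chain that preserves the posterior, has probability at most $\delta$ of returning an estimate of $\Pr[x|e]$ with relative error above $\epsilon$. The probability is over the evidence and the simulation. If the chain mixes in $T$ steps on the observed evidence and on nearly all other evidence, then the rule, which is not told $T$, stops after about $T/(\epsilon^2\delta\Pr[x|e])$ steps. We prove that this cost is optimal, up to logarithmic factors, among rules that observe only simulation output. The same method certifies a sampler for the entire posterior in total variation, in time polynomial in the mixing times involved. Finally, we prove that optimal certification needs both long runs and many short runs. Runs of equal length cost $\Omega(\epsilon^{-5/2})$ steps, whereas a mixture of lengths costs $O(\epsilon^{-2})$.

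## 1 Introduction

Simulation is a standard method of inference in belief networks that are too large to solve exactly. Its persistent weakness is that the user does not know when to stop. A run that has missed an important region of the posterior can look exactly like a run that has converged.

Dagum and Horvitz sought stopping rules that guarantee a prescribed relative error, use no quantity that the user does not know, and waste no computation [Dagum and Horvitz, 1993]. They treated independent Bernoulli trials, and later work gave an optimal rule for independent trials with any known range [Dagum et al., 2000]. Three questions in their paper concern what lies outside that setting. Their analysis does not cover *straight simulation*, now called Gibbs sampling, unless a bound on the mixing time is supplied. Their bound for *likelihood weighting* involves the largest weight, which is unknown. They also describe the choice between a single long run and multiple short runs as unsettled.

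We address all three questions by using a prior distribution that the network already provides, namely its distribution over evidence. A complete instantiation drawn from the network is a synthetic case together with one exact sample from the posterior for that case. We start a run at this sample and let it race against runs started in the usual way. If the usual runs are biased, a race has positive probability of never ending, however slowly the chain mixes. If they are accurate and the chain mixes, most races end almost at once. The rule stops when enough races have ended.

To our knowledge, this is the first stopping rule for general posterior-preserving chains that has a finite-sample guarantee without a mixing assumption, needs no exact sample for the actual evidence, and has a cost independent of the number of states. Section 4 proves the guarantee, Sections 5 and 6 bound the cost, and Section 7 gives matching lower bounds.

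## 2 Belief Networks and Markov Chain Simulation

Consider a belief network with binary nodes, a fixed set $\mathcal E$ of observed nodes, and unobserved nodes $Z_1,\dots,Z_m$. Let $e$ and $z$ denote instantiations of the observed and unobserved nodes, and let $x$ instantiate some of the unobserved nodes.

*Logic sampling* generates a pair $(e,z)$ from the joint distribution in one pass through the network [Henrion, 1988]. *Straight simulation* holds $e$ fixed and redraws each unobserved node in turn, conditional on all other nodes [Pearl, 1987]. A sweep of straight simulation preserves the posterior $\Pr[\cdot|e]$. Our analysis uses only these two properties.

**Definition 2.1** *A* simulation model *is a distribution on a finite set of pairs $(e,z)$, where $e$ is called a* case *and $z$ belongs to a finite state space $\Omega_e$. Let $\pi_e$ be the distribution of $z$ given $e$. Each case has*

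1. *a transition matrix $P_e$ on $\Omega_e$ with $\pi_eP_e=\pi_e$;*
2. *an initial distribution $\nu_e$ on $\Omega_e$;*
3. *a* score *$f_e:\Omega_e\to[0,1]$, whose mean under $\pi_e$ is denoted by $\phi(e)$.*

When the score is the indicator of $x$, we have $\phi(e)=\Pr[x|e]$. The chain need not be reversible, aperiodic, or irreducible, so deterministic links are allowed.

A *step* is one draw of a pair $(e,z)$, one draw from some $\nu_e$, or one transition, together with the evaluation of the resulting score. In a belief network, each step takes one pass through the nodes. A *fraction* of the cases always refers to probability under the model.

The *mixing time* $T_{\rm mix}(e)$ is the least $s\ge1$ such that any two rows of $P_e^s$ are within total variation distance $1/2$. It may be infinite. If $T_{\rm mix}(e)\le T$, then submultiplicativity of this distance gives, for all states $\omega,\omega'$,

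$$|P_e^sf_e(\omega)-P_e^sf_e(\omega')|\le 2^{-\lfloor s/T\rfloor}. \tag{1}$$

We write $\mathbf P$, $\mathbf E$, and $\mathbf V$ for probability, expectation, and variance, and $y^+$ for $\max(y,0)$. Throughout, $0<\epsilon\le1$ and $0<\delta<1$.

## 3 Earlier Analyses of Convergence

For independent trials we use the following result.

**Theorem 3.1** *There is an algorithm AA that takes $\epsilon$, $\delta$, and independent copies of a random variable in $[0,1]$ with unknown mean $\psi$ and variance $v$, and behaves as follows. If $\psi=0$, it never halts. If $\psi>0$, then with probability at least $1-\delta$ its output $\mu$ satisfies $|\mu-\psi|\le\epsilon\psi$, and with probability at least $1-\delta$ the number of copies it uses is*

$$O\left(\frac{\max(v,\epsilon\psi)}{\epsilon^2\psi^2}\ln\frac2\delta\right).$$

PROOF See [Dagum et al., 2000]. □

Independent restarts of a Markov chain satisfy the hypothesis of this theorem, but their mean differs from $\phi(e)$ by an unknown bias. Adaptive estimators for Markov chains control the bias by taking a bound on the relaxation time as input [Cousins et al., 2020]. Such a bound is hard to obtain. Estimating it from a run takes time at least linear in the number of states [Hsu et al., 2019]. In the worst case, testing convergence is coNP-hard even for chains promised to mix in polynomial time [Bhatnagar et al., 2011]. Coupling methods avoid these obstacles when a coupling that coalesces quickly is available [Propp and Wilson, 1996, Biswas et al., 2019].

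The closest result to ours is that of Aldous and Bandyopadhyay [Aldous and Bandyopadhyay, 2001]. They start runs of a reversible chain from many exact samples. Their confidence interval is always valid, and it is short when the chain mixes quickly. We adopt their separation of validity from efficiency. Their exact samples, however, must come from the distribution of interest, and rejection sampling takes $1/\Pr[e]$ trials to produce each one. We have no exact sample for the actual case, and only one for each synthetic case.

It is well known that a simulated pair $(e,z)$ contains an exact posterior sample. This fact underlies tests of posterior simulators [Geweke, 2004, Cook et al., 2006, Talts et al., 2018]. Those tests check necessary conditions, and their usual forms can be passed by a sampler that ignores the evidence [Modrák et al., 2025]. Bidirectional Monte Carlo uses the same fact to bound a divergence from the posterior in expectation, for algorithms that can be written as importance samplers on an extended space [Grosse et al., 2016]; see also [Cusumano-Towner and Mansinghka, 2017]. In statistical physics, runs started at the planted configuration are compared with uninformed runs to detect metastability [Zdeborová and Krzakala, 2016]. Our contribution is to turn such a comparison into a stopping rule with a proved guarantee and nearly optimal cost.

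## 4 Bayesian Analysis of Markov Chain Convergence

### 4.1 Overview

A *stopping rule* receives the actual case $e$ and performs steps. It either stops with an estimate $\mu$ or runs forever. We call $\mu$ *correct* if

$$\phi(e)(1+\epsilon)^{-1}\le\mu\le\phi(e)(1+\epsilon).$$

**Definition 4.1** *A stopping rule is* $(\epsilon,\delta)$-sound *if, in every simulation model, with the actual case drawn from the model,*

$$\mathbf P[\text{the rule stops with an incorrect estimate}]\le\delta.$$

Our rule tries run lengths $t=1,2,4,\dots$ concurrently. For each $t$, it estimates the mean output of the restarted chain on the actual case. It then uses races on synthetic cases to rule out bias.

### 4.2 Races

Fix $t\ge1$. A *block* consists of $2t$ consecutive transitions. Its score is the average score of the last $t$ states. A *fresh block* for a case $e$ starts from a new draw from $\nu_e$. Let $\psi_t(e)$ denote the expected score of a fresh block. Set

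$$h=\epsilon/4,\qquad \alpha=(1+h)^{-1}.$$

Then $\alpha\ge4/5$, $1-\alpha=h\alpha$, and $\alpha^{-3}\le1+\epsilon\le2$.

A *race* is the following experiment.

1. Draw a synthetic pair $(e',z')$ from the model. Independently, toss a fair coin and draw $U$ uniformly from $[0,1]$.
2. Let $C_1,C_2,\dots$ be the scores of consecutive blocks of one run of $P_{e'}$ started at $z'$. We call this the *planted run*. Let $B_1,B_2,\dots$ be the scores of independent fresh blocks for $e'$.
3. On heads, set $Y_i=\alpha C_i-B_i$ for all $i$. On tails, set $Y_i=\alpha B_i-C_i$ for all $i$.
4. End the race at the first round $N\ge1$ for which $Y_1+\dots+Y_N\le U$.

Blocks are generated only as needed, so a race of $N$ rounds costs at most $6tN$ steps. Given $e'$, the state $z'$ has distribution $\pi_{e'}$. Hence, given $e'$ and the coin, the sequence $(Y_i)$ is stationary.

The next identity governs both the chance that a race never ends and its expected length. It belongs to the family of ballot theorems [Takács, 1967], and its proof uses Garsia's argument for the maximal ergodic theorem [Garsia, 1965].

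**Lemma 4.2** *Let $Y_1,Y_2,\dots$ be a stationary sequence in $[-1,1]$, let $U$ be independent and uniform on $[0,1]$, and define $N$ as above. Let $Q_0=0$ and $Q_k=(Q_{k-1}+Y_k)^+$. For every $k\ge1$,*

$$\mathbf P[N>k]=\mathbf EQ_k-\mathbf EQ_{k-1}\ge\mathbf EY_1.$$

PROOF Let $S_0=0$ and $S_i=Y_1+\dots+Y_i$. Define

$$D_k=\min_{1\le i\le k}S_i,\qquad a_k=-\mathbf E\min_{0\le i\le k}S_i .$$

The sequence $(a_k)$ is nondecreasing, $a_0=0$, and $a_k=\mathbf E(-D_k)^+$ for $k\ge1$. Since $D_k\le Y_1\le1$,

$$\mathbf P[N>k]=\mathbf P[U<D_k]=\mathbf ED_k^+=\mathbf ED_k+a_k.$$

We have $D_k=Y_1+\min_{0\le i\le k-1}(S_{i+1}-S_1)$, so stationarity gives $\mathbf ED_k=\mathbf EY_1-a_{k-1}$. Therefore

$$\mathbf P[N>k]=\mathbf EY_1+a_k-a_{k-1}\ge\mathbf EY_1.$$

By induction, $Q_k=S_k-\min_{0\le i\le k}S_i$. Thus $\mathbf EQ_k=k\,\mathbf EY_1+a_k$, which gives the stated equality. □

We apply the lemma conditionally on $e'$ and the coin, and let $k$ tend to infinity.

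**Corollary 4.3** *In every simulation model, the probability $q_t$ that a race never ends satisfies*

$$q_t\ge\frac12\sum_{e}\Pr[e]\Big[(\alpha\phi(e)-\psi_t(e))^++(\alpha\psi_t(e)-\phi(e))^+\Big].\qquad\square$$

### 4.3 Issues of Prior Probability

Two prior distributions enter the analysis. The first expresses a belief about the run length that will be needed. We give the length $t=2^j$ the weight

$$w_j=\frac1{(j+1)(j+2)},\qquad j=0,1,2,\dots$$

These weights sum to 1. Any other positive weights with sum 1 give the same guarantee and change only the running time.

The second is the distribution of the evidence, and the guarantee does depend on it. If actual cases occur with probabilities at most $K\Pr[e]$, then the error probability is at most $K\delta$. We may also condition the model on any class of cases fixed in advance, such as the patients with a given complaint, by discarding synthetic pairs outside the class. Section 7 shows that some averaging over cases is unavoidable for rules that observe only simulation output.

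### 4.4 The Stopping Rule

*Level $j$* uses $t=2^j$ and $\delta_j=w_j\delta$, and proceeds as follows.

1. Apply AA, with parameters $\epsilon/8$ and $\delta_j/2$, to fresh blocks for the actual case. Call the result $\mu$.
2. Run $M=\lceil16/(\epsilon\delta_j\mu)\rceil$ independent races, one after another. If $\mu=0$, take $M=\infty$.
3. When all $M$ races have ended, return $\mu$.

The *race rule* interleaves the levels, as in universal search [Levin, 1973], and stops when any level returns. The $k$th step of level $j$ is scheduled at time $k/w_j$. If level $j$ returns after $k$ of its own steps, then the whole rule has used at most $k/w_j$ steps. A race that never ends blocks only its own level.

**Theorem 4.4** *The race rule is $(\epsilon,\delta)$-sound.*

PROOF By the union bound, it suffices to show that level $j$, run alone, returns an incorrect estimate with probability at most $\delta_j$. Write $\psi$ for $\psi_t$. If $\psi(e)=0$, the level never returns. Otherwise, except with probability $\delta_j/2$,

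$$\alpha\psi(e)\le\mu\le\psi(e)/\alpha. \tag{2}$$

Call a case *biased* if $\psi<\alpha^2\phi$ or $\phi<\alpha^2\psi$. If the actual case is not biased and Equation 2 holds, then $\mu$ is within a factor $\alpha^{-3}\le1+\epsilon$ of $\phi(e)$, and is correct.

It remains to bound the probability that the actual case is biased, Equation 2 holds, and all races end. Let

$$b=\sum_{e\text{ biased}}\Pr[e]\,\psi(e).$$

If $b=0$, the level never returns on a biased case, so assume $b>0$. When $\psi<\alpha^2\phi$, we have $\alpha\phi-\psi\ge h\psi$. When $\phi<\alpha^2\psi$, we have $\alpha\psi-\phi\ge h\alpha^2\psi$. Corollary 4.3 therefore gives $q_t\ge h\alpha^2b/2$.

Under Equation 2, $M\ge4\alpha/(h\delta_j\psi(e))$. Hence

$$Mq_t\ge\frac{2\alpha^3b}{\delta_j\psi(e)}\ge\frac{b}{\delta_j\psi(e)}.$$

The races are independent of $e$ and $\mu$. Given $e$ and $\mu$, they all end with probability

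$$(1-q_t)^M\le\exp(-Mq_t)\le\frac1{2Mq_t}\le\frac{\delta_j\psi(e)}{2b}.$$

Multiplying by $\Pr[e]$ and summing over the biased cases gives $\delta_j/2$. □

REMARK The proof uses only that the fresh scores are independent and identically distributed in $[0,1]$, given the case. They may therefore come from any inference algorithm, including a variational or learned approximation. Only the planted run must preserve the posterior.

## 5 Analysis of Run Time

We now bound the time at which the rule stops. The conditions below concern only the score being estimated, and they permit slow convergence from atypical states. For a given case, let $g_t(\omega)$ be the expected score of a block started at $\omega$.

**Definition 5.1** *A case is* $(t,\tau,\eta)$-regular *if either $\phi+\psi_t\le\eta$, or all of the following hold:*

*(i) $|\psi_t-\phi|\le\epsilon\phi/32$;*

*(ii) $\pi_e\{\omega:|g_t(\omega)-\phi|>\epsilon\phi/32\}\le\eta\epsilon\phi$;*

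*(iii) $\mathbf VB_1+\mathbf VC_1\le\tau\phi/t$, where the variances are conditional on the case.*

Here $t$ acts as a burn-in time and $\tau$ as an autocorrelation time. The rule is given none of these parameters.

**Lemma 5.2** *For a race on a $(t,\tau,\eta)$-regular case, and every integer $L\ge1$,*

$$\mathbf E\min(N,L)\le2+\frac{8\tau}{\epsilon t}+16\eta L.$$

PROOF See Appendix, Part I. □

Suppose that all but a fraction $\eta$ of the cases are $(t,\tau,\eta)$-regular. For a race on a random case, the irregular cases add at most $\eta L$ to the bound of the lemma. If the lengths of $M$ races sum to more than $L$, then their truncations at $L$ sum to at least $L$. Markov's inequality gives

$$\mathbf P[N_1+\dots+N_M>L]\le\frac ML\left(2+\frac{8\tau}{\epsilon t}\right)+17\eta M.$$

Let $0<\gamma<1$ and suppose that $\eta\le\gamma/(34M)$. We choose $L=\lceil(2M/\gamma)(2+8\tau/(\epsilon t))\rceil$. Then, with probability at least $1-\gamma$, all $M$ races end, and the number of steps they use is

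$$O\left(\frac M\gamma\Big(t+\frac\tau\epsilon\Big)\right). \tag{3}$$

**Theorem 5.3** *Let $t=2^j$ and $0<\gamma<1$. Fix an actual case that has $\phi=\phi(e)>0$ and satisfies (i) and (iii). Let $\eta=\gamma\epsilon\delta_j\phi/750$, and suppose that all but a fraction $\eta$ of the cases are $(t,\tau,\eta)$-regular. With probability at least $1-\delta-\gamma$, the race rule stops within*

$$O\left(\frac{(j+1)^4}{\gamma\,\delta\,\phi}\Big(\frac t\epsilon+\frac\tau{\epsilon^2}\Big)\right)$$

*steps.*

PROOF By Theorem 3.1 and conditions (i) and (iii), with probability at least $1-\delta_j$ the call to AA at level $j$ satisfies Equation 2 and uses

$$O\left(\frac1\phi\Big(\frac t\epsilon+\frac\tau{\epsilon^2}\Big)\ln\frac4{\delta_j}\right)$$

steps. In that event $\mu\ge\frac45\cdot\frac{31}{32}\phi$. It follows that $M\le22/(\epsilon\delta_j\phi)$, and thus $\eta\le\gamma/(34M)$. Equation 3 now bounds the cost of the races. Since $\ln(4/\delta_j)\le4/\delta_j$, level $j$ returns within $O\big((t/\epsilon+\tau/\epsilon^2)/(\gamma\delta_j\phi)\big)$ of its own steps. Interleaving multiplies this by $1/w_j$, and $1/(w_j\delta_j)=O((j+1)^4/\delta)$. □

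REMARK The factor $1/\delta$ comes from the races, which do not involve the actual case. A diagnostic system can therefore store one list of races for each level and reuse it. Theorem 4.4 still applies to each new case, and the work specific to that case grows only logarithmically in $1/\delta$.

## 6 Simulation Performance Analyses

We first relate regularity to the mixing time.

**Lemma 6.1** *Let $0<\eta\le1$. If $T_{\rm mix}(e)\le T$ and $t\ge T\lceil\log_2(100/(\epsilon\eta))\rceil$, then $e$ is $(t,9T,\eta)$-regular. If also $\phi(e)\ge\eta/3$, then $e$ satisfies (i), (ii), and (iii).*

PROOF Averaging Equation 1 over $\omega'\sim\pi_e$ shows that $\psi_t$ and every $g_t(\omega)$ are within $\epsilon\eta/100$ of $\phi$. If $\phi<\eta/3$, then $\phi+\psi_t\le\eta$. Otherwise $\epsilon\eta/100\le\epsilon\phi/32$, and (i) and (ii) hold.

For a run $X_0,X_1,\dots$ with any initial distribution, Equation 1 gives

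$$\mathrm{Cov}\big(f(X_i),f(X_{i+s})\big)=\mathbf E\Big[f(X_i)\big(P^sf(X_i)-\mathbf EP^sf(X_i)\big)\Big]\le2^{-\lfloor s/T\rfloor}\,\mathbf Ef(X_i).$$

The factors $2^{-\lfloor s/T\rfloor}$ sum to $2T$ over $s\ge0$. The variance of a block score is therefore at most $4T/t$ times its mean. Under (i), $\mathbf VB_1+\mathbf VC_1\le4T(\psi_t+\phi)/t\le9T\phi/t$. □

Here and below, $T$ is a positive integer.

### 6.1 Analysis of Straight Simulation

**Corollary 6.2** *There is an absolute constant $c>0$ with the following property. Consider straight simulation, or any other posterior-preserving chain, in any belief network. Let $\phi=\Pr[x|e]>0$, $0<\gamma<1$, and $\Lambda=\ln(2T/(\gamma\epsilon\delta\phi))$. Suppose that the mixing time is at most $T$ for the actual case and for all but a fraction $c\gamma\epsilon\delta\phi/\Lambda^2$ of the cases. With probability at least $1-\delta-\gamma$, the race rule stops within*

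$$O\left(\frac{\Lambda^5\,T}{\gamma\,\epsilon^2\,\delta\,\Pr[x|e]}\right)$$

*steps.*

PROOF Let $t=2^j$ be the least power of 2 that is at least $KT\Lambda$, where $K$ is a large constant, and define $\eta$ as in Theorem 5.3. Both $j$ and $\log_2(100/(\epsilon\eta))$ are $O(\Lambda+\ln K)$. For $K$ large enough, Lemma 6.1 therefore applies to every case with mixing time at most $T$. The actual case has $\phi\ge\eta/3$. For $c$ small enough, the exceptional fraction is at most $\eta$. We apply Theorem 5.3 with $\tau=9T$, $t=O(T\Lambda)$, and $j+1=O(\Lambda)$. □

Up to logarithmic factors, the dependence on $T$, $\epsilon$, and $\Pr[x|e]$ is that of Corollary 8.3 in [Dagum and Horvitz, 1993]. There the run length is an input, and an underestimate invalidates the answer. Here slow mixing delays the answer, and the guarantee of Theorem 4.4 remains in force.

### 6.2 Analysis of Likelihood Weighting

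Likelihood weighting draws $z$ from a distribution $\rho_e$ whose support contains that of $\pi_e$, and assigns it the weight $W(z)=\Pr[z,e]/\rho_e(z)$ [Shachter and Peot, 1990]. Let $a(e)$ be the largest weight. A stopping rule based on Theorem 3.1 needs a known upper bound on $a(e)$, and its cost grows with that bound (see also [Dagum and Luby, 1997]).

We instead pass the samples through the Metropolis filter [Liu, 1996]. From state $z$, we draw $z'$ from $\rho_e$ and move there with probability $\min(1,W(z')/W(z))$. If $W(z)=0$, we always move. This chain preserves $\pi_e$, and each transition costs one weighted sample.

**Corollary 6.3** *For this chain, Corollary 6.2 holds with each hypothesis that a case has mixing time at most $T$ replaced by the hypothesis $a(e)/\Pr[e]\le T$ for that case.*

PROOF For all states, $P_e(z,z')\ge\rho_e(z')W(z')/a(e)=\pi_e(z')\Pr[e]/a(e)$. Any two rows of $P_e^T$ are therefore within distance $(1-1/T)^T\le1/2$. □

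When $a(e)/\Pr[e]$ for the actual case is comparable to $T$, the cost is of order $a(e)/(\epsilon^2\delta\Pr[x,e])$, for fixed $\gamma$ and up to logarithmic factors. The rule is given no bound on the weights.

### 6.3 Analysis of the Entire Posterior

Races can also certify all queries at once. A *clamped case* is a triple $(i,e,u)$, where $u$ instantiates $Z_1,\dots,Z_{i-1}$. We treat $e$ and $u$ together as evidence, run straight simulation on the remaining nodes, and score the event $Z_i=1$. To draw a clamped case with its planted state, we draw $(e,z)$ from the network, choose $i$ uniformly from $\{1,\dots,m\}$, and set $u=(z_1,\dots,z_{i-1})$. This defines a simulation model. For clamped cases of probability zero, the chain may be defined arbitrarily.

Following the reduction of sampling to conditional probabilities [Jerrum et al., 1986], we define a sampler $G_t(e)$. For $i=1,\dots,m$, it runs one fresh block for $(i,e,(z_1,\dots,z_{i-1}))$, and sets $z_i=1$ with probability equal to the block score. One sample costs $m(2t+1)$ steps. Let

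$$\Delta_t=\sum_e\Pr[e]\;d_{\rm TV}\big(G_t(e),\Pr[\cdot|e]\big).$$

**Theorem 6.4** *There is a procedure that, given a belief network, $\epsilon$, and $\delta$, either runs forever or returns a run length $t$, and has the following properties.*

*(a) For every network, the probability that it returns a $t$ with $\Delta_t>\epsilon$ is at most $\delta$.*

*(b) Let $0<\gamma<1$ and $\Lambda=\ln(2mT/(\gamma\epsilon\delta))$. Suppose that all but a fraction $c\gamma\epsilon/(m\Lambda)$ of the clamped cases have mixing time at most $T$, where $c>0$ is an absolute constant. With probability at least $1-\gamma$, the procedure returns, and both $t$ and the number of steps are*

$$O\left(\frac{\Lambda^4\,m^2\,T}{\gamma\,\epsilon^2}\right).$$

PROOF We use races in the clamped model with $\epsilon/m$ in place of $\epsilon$, so that $h=\epsilon/(4m)$. Level $j$ runs $M_j=\lceil(3m/\epsilon)\ln(1/\delta_j)\rceil$ races with $t=2^j$, and returns $t$ if they all end. The levels are interleaved as before.

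(a) Couple $G_t(e)$ with an exact posterior sample, one node at a time. The probability that they first disagree at node $i$ is at most $\sum_u\Pr[u|e]\,|\psi_t(i,e,u)-\phi(i,e,u)|$. Thus $\Delta_t\le m\,\mathbf E|\psi_t-\phi|$, where the expectation is over a random clamped case. For every case,

$$|\psi_t-\phi|\le h+(\alpha\phi-\psi_t)^++(\alpha\psi_t-\phi)^+.$$

Corollary 4.3 now gives $\Delta_t\le\epsilon/4+2mq_t$. If $\Delta_t>\epsilon$, then $q_t>\epsilon/(3m)$, and level $j$ returns with probability at most $\exp(-M_jq_t)\le\delta_j$. We sum over $j$.

(b) Let $t=2^j$ be the least power of 2 that is at least $KT\Lambda$, and let $\eta=\gamma/(34M_j)$. Then $j+1=O(\Lambda)$ and $M_j=O(m\Lambda/\epsilon)$. As in Corollary 6.2, Lemma 6.1 applies with $\epsilon/m$ in place of $\epsilon$ when $K$ is a large constant. The exceptional fraction is at most $\eta$ when $c$ is small. By Equation 3, with probability at least $1-\gamma$ the procedure returns within $O\big(M_j(t+Tm/\epsilon)/(\gamma w_j)\big)$ steps, which gives the stated bound. A level that returns has completed a block, so the returned run length is at most the number of steps. □

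## 7 Lower Bounds on Run Time

A rule is *output-based* if it refers to cases and states only by serial numbers, and learns nothing about them except the scores of states. It may draw synthetic pairs, draw initial states, and apply a transition to any state generated so far. These choices may be adaptive and random, so restarts and branching runs are allowed. The race rule is output-based, as is any diagnostic computed from traces of the score.

In this section, $\epsilon\le1/6$ and $\delta\le1/20$.

### 7.1 Optimality of the Stopping Rule

**Theorem 7.1** *Let $0<p\le1/3$ and $T\ge1$, and consider any $(\epsilon,\delta)$-sound output-based rule. Say that it* finishes within $S$ *if, given that the actual case has $\phi=p$, it stops within $S$ steps with probability at least $3/4$.*

*(a) There is a model in which every case has $\phi=p$ and mixing time at most $T$, and in which finishing within $S$ requires*

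$$S\ge\frac{T}{360\,\epsilon^2\delta p}.$$

*(b) There is a model in which every case is $(t,2,0)$-regular for all $t\ge T$, and in which finishing within $S$ requires*

$$S\ge\frac{T}{120\,\epsilon\delta p}.$$

*(c) There is a model in which all but a fraction $25\epsilon\delta p$ of the cases have $\phi=p$ and mixing time 1, and in which the rule stops with probability less than $1/3$, whatever the actual case.*

PROOF See Appendix, Part II. □

Part (a) matches Corollary 6.2 in $T$, $\epsilon$, $\delta$, and $\Pr[x|e]$ simultaneously, up to logarithmic factors. Parts (a) and (b) show that both terms in Theorem 5.3 are needed. Part (c) shows that the fraction of slowly mixing cases tolerated by the race rule is also optimal up to logarithmic factors.

The proof of (a) further shows that an output-based rule whose error probability is at most $\delta$ for each case separately cannot finish within any finite $S$ on that model. Thus the averaging in Definition 4.1 cannot be removed.

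### 7.2 A Single Long Run Versus Multiple Short Runs

One long run has been defended for its efficiency [Geyer, 1992], and multiple runs for their ability to reveal failures [Gelman and Rubin, 1992]. For certification, each is needed to exclude a different kind of failure. We show this in the *fair-coin model*, where every step produces an independent fair bit as its score.

**Theorem 7.2** *Suppose that, in the fair-coin model, an $(\epsilon,\delta)$-sound output-based rule has probability at least $3/4$ of stopping within all of the following limits: $S$ steps, $R$ synthetic pairs, and $L$ scores from any one planted state and its descendants. Then*

$$R\ge\frac1{6\epsilon},\qquad L\cdot\min(S,RL)\ge\frac1{648\,\epsilon^4},\qquad RL\ge\frac{1}{63\,\epsilon^{5/2}}.$$

PROOF See Appendix, Part II. □

For fixed $\delta$, Theorem 5.3 with $t=\tau=1$ shows that the race rule needs only $O(\epsilon^{-2})$ steps in this model. A design with $R$ planted runs of equal length $L$ costs $RL=\Omega(\epsilon^{-5/2})$ steps, so it cannot be optimal. A rule with budget $O(\epsilon^{-2})$ must be able to start $\Omega(1/\epsilon)$ planted runs. It must also be able to spend a constant fraction of its budget on one of them. Races produce this mixture of lengths without any tuning.

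## 8 Summary and Conclusions

A belief network can generate the cases needed to certify its own simulation. We gave a stopping rule whose error probability, averaged over the evidence, is at most $\delta$ for every posterior-preserving chain. Its cost is nearly linear in the unknown mixing time. The method applies to straight simulation, to likelihood weighting with unknown weights, and to sampling from the entire posterior. We also showed that an optimal output-based rule must combine many short runs with long ones.

The results have three limits. The guarantee presumes that the network describes the evidence. The upper and lower bounds differ by logarithmic factors. The lower bounds concern output-based rules and general simulation models, so a rule that inspects the conditional probability tables may do better on particular classes of networks.

# Appendix

## Part I: Expected Length of a Race

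We prove Lemma 5.2. Fix the case and the coin, and write $\psi$ and $g$ for $\psi_t$ and $g_t$.

If $\phi+\psi\le\eta$, then $\mathbf P[N>1]=\mathbf EY_1^+\le\eta$, so $\mathbf E\min(N,L)\le1+\eta L$. Otherwise (i), (ii), and (iii) hold. In that event $\phi>0$, because $\phi=0$ and (i) would force $\psi=0$. Let

$$d=h\phi/2=\epsilon\phi/8.$$

Let $\omega_k$ be the state of the planted run after $k$ blocks. Let $I_k$ indicate that $\omega_k$ lies in the exceptional set of (ii). Since $\omega_k$ has distribution $\pi_e$, we have $\mathbf EI_k\le\eta\epsilon\phi=8\eta d$.

Given the first $k$ rounds, the mean of $Y_{k+1}$ is $\alpha g(\omega_k)-\psi$ on heads and $\alpha\psi-g(\omega_k)$ on tails. Either is at most

$$-(1-\alpha)\phi+|\psi-\phi|+|g(\omega_k)-\phi|\;\le\;-\tfrac45h\phi+\tfrac14h\phi+I_k\;\le\;-d+I_k.$$

We now use the second-moment argument for queues [Kingman, 1962]. Since $Q_{k+1}^2\le(Q_k+Y_{k+1})^2$ and $0\le Q_k\le k$,

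$$\mathbf EQ_{k+1}^2\le\mathbf EQ_k^2-2d\,\mathbf EQ_k+16\eta dk+\mathbf EY_1^2.$$

Summing over $k=0,\dots,2L-1$ gives

$$2d\sum_{k=0}^{2L-1}\mathbf EQ_k\le32\eta dL^2+2L\,\mathbf EY_1^2.$$

By Lemma 4.2, $\mathbf EQ_k$ is nondecreasing, so the sum on the left is at least $L\,\mathbf EQ_L$. Hence

$$\mathbf EQ_L\le16\eta L+\mathbf EY_1^2/d.$$

Given the case, $B_1$ and $C_1$ are independent, so (iii) gives $\mathbf VY_1/d\le8\tau/(\epsilon t)$. Condition (i) gives $|\mathbf EY_1|\le9h\phi/8$, so $(\mathbf EY_1)^2/d\le81h\phi/32<1$. Finally, by Lemma 4.2,

$$\mathbf E\min(N,L)=\sum_{k=0}^{L-1}\mathbf P[N>k]=1+\mathbf EQ_{L-1}\le2+\frac{8\tau}{\epsilon t}+16\eta L.\qquad\square$$

## Part II: Proofs of the Lower Bounds

Let $K_T(p)$ be the chain on two states, with scores 0 and 1, that redraws its state from the Bernoulli distribution of mean $p$ with probability $1/T$ and otherwise stays where it is. We build state spaces from disjoint closed copies of such chains, which we call *compartments*. Mass placed on a compartment is spread according to its stationary distribution.

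Each proof compares a *null* model with an *alternative*, with probabilities $\mathbf P_0$ and $\mathbf P_1$. The *transcript* lists the choices of the rule and the scores it observes. It is cut off when the rule would exceed a limit in the theorem. Let $A$ be the event that the rule stops within the limits and outputs a value within a factor $1+\epsilon$ of $p$.

Call a case *deceptive* if $|\phi-p|\ge3\epsilon p$. On $A$, the output is incorrect for every deceptive case, because $(1+\epsilon)^2<1+3\epsilon$ and $(1+\epsilon)^{-2}>1-3\epsilon$.

Except in the proof of Theorem 7.1(b), every $\nu_e$ is the stationary distribution of a *visible* compartment that is the same in all cases. The transcript is then independent of the actual case. If deceptive cases have probability at least $5\delta$ in the alternative, soundness gives

$$\mathbf P_1[A]\le1/5. \tag{4}$$

Suppose also that every null case has $\phi=p$, and that in the null model the rule stops within its limits with probability at least $3/4$. Then $\mathbf P_0[A]\ge3/4-\delta\ge7/10$. By Pinsker's inequality, the distributions of the transcript satisfy

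$$d_{\rm TV}(\mathbf P_0,\mathbf P_1)\ge1/2,\qquad \mathrm{KL}(\mathbf P_0\|\mathbf P_1)\ge1/2. \tag{5}$$

**Proof of Theorem 7.1(a).** In the null model, each case consists of the visible compartment $K_T(p)$ alone. Its mixing time is at most $T$.

In the alternative, a case has type $0$, $+$, or $-$, with probabilities $1-5\delta$, $5\delta/2$, and $5\delta/2$. Type 0 is a null case. For type $\pm$, the posterior lies on a hidden compartment $K_T(p_\pm)$, where $p_\pm=(1\pm3\epsilon)p$. Types $\pm$ are deceptive, so Equation 5 holds.

We have $p/2\le p_\pm\le1/2$. By convexity and the chi-square bound on divergence, the divergence of a transition of $K_T(p)$ from a transition of $K_T(p_\pm)$ is at most

$$\frac1T\cdot\frac{(3\epsilon p)^2}{p_\pm(1-p_\pm)}\le\kappa,\qquad\text{where }\kappa=\frac{36\epsilon^2p}{T}.$$

Let $\beta_i$ be the score of the $i$th planted state, and let $\sigma_i$ be the type of its case. The sequence $\beta$ has the same distribution in both models. Moreover, because $p_++p_-=2p$, the event $\sigma_i\ne0$ has probability $5\delta$ given $\beta$.

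Let $n_i$ be the number of transitions applied to the $i$th planted state and its descendants. Given $\beta$ and $\sigma$, the chain rule bounds the divergence between transcripts by $\kappa\sum_{i:\sigma_i\ne0}\mathbf E_0[n_i|\beta]$. We average over $\sigma$ and $\beta$ and use convexity:

$$\mathrm{KL}(\mathbf P_0\|\mathbf P_1)\le5\delta\kappa\sum_i\mathbf E_0n_i\le5\delta\kappa S.$$

Equation 5 gives $S\ge T/(360\epsilon^2\delta p)$.

If the error probability is at most $\delta$ for each case separately, then Equation 4 holds however small the probability of types $\pm$ is made. Letting that probability tend to zero excludes every finite $S$. □

**Proof of Theorem 7.1(b).** Each case has the two compartments $K_1(p)$ and $K_1(1)$. One of them, chosen with probability $1/2$, is its *home*. The initial state begins a one-way path of $T$ states with score 0. The $T$th transition enters the home compartment with its stationary distribution.

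In the null model, the posterior lies on the home compartment. For $t\ge T$, every block of a race averages $t$ independent bits of mean $\phi$. Hence every case is $(t,2,0)$-regular.

In the alternative, for each of the two homes, cases of total probability $5\delta$ move posterior mass $5\epsilon p$ to the other compartment. The altered cases with home $K_1(p)$ have $\phi=p+5\epsilon p(1-p)\ge(1+3\epsilon)p$, so they are deceptive.

Condition on the actual case having home $K_1(p)$. The transcript does not depend on whether that case is altered. Soundness therefore gives $\mathbf P_1[A]\le1/5$ and $\mathbf P_0[A]\ge3/4-2\delta\ge13/20$.

In both models, a planted state lies in each compartment with probability $1/2$. In the alternative, the home differs from that compartment with probability $50\epsilon\delta p$, independently of which compartment it is. Couple the models so that they share the planted compartments and all other randomness. The transcripts agree unless the rule traverses the whole path in a synthetic case where home and planted compartment differ. It can traverse at most $S/T$ paths. Thus $9/20\le50\epsilon\delta pS/T$, which gives the bound. □

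**Proof of Theorem 7.1(c).** The visible compartment is $K_1(p)$. In the null model, a fraction $25\epsilon\delta p$ of the cases place the whole posterior on an additional absorbing state of score 1. In the alternative, a fraction $5\delta$ place mass $5\epsilon p$ on that state and the rest on the visible compartment. These latter cases are deceptive. All other cases consist of the visible compartment alone.

In both models a planted state is absorbing with probability $25\epsilon\delta p$, so the transcripts have the same distribution. We impose no limit on the number of steps. By Equation 4, $\mathbf P_0[A]\le1/5$. Any output outside $A$ is incorrect on a fraction $1-25\epsilon\delta p>9/10$ of the null cases, so such outputs have probability at most $10\delta/9\le1/18$. The rule stops with probability at most $1/5+1/18<1/3$. □

**Proof of Theorem 7.2.** The null model is $K_1(1/2)$, which is also the visible compartment, and $p=1/2$. We use two alternatives. In each, every case is deceptive, so Equation 5 holds.

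In the first alternative, each posterior places mass $3\epsilon$ on an absorbing state of score 1 and the rest on the visible compartment. The transcripts can be coupled to agree unless a planted state is absorbing. Therefore $3\epsilon R\ge1/2$.

In the second, let $\theta=3\epsilon\le1/2$. Each case has a uniformly random sign, and its posterior lies on a hidden compartment $K_1((1\pm\theta)/2)$. Recode scores as $\pm1$. Let $s_{i,k}$ be the sum of the first $k$ scores from the $i$th planted state and its descendants. Let $n_i\le L$ be the number of these scores that the rule observes.

Given the transcript, the next score from this source has mean 0 in the null model. In the alternative it has mean

$$r=\theta\tanh(s_{i,k}\,\mathrm{artanh}\,\theta).$$

Since $|r|\le1/2$ and $\mathrm{artanh}\,\theta\le2\theta$, this score contributes divergence

$$-\tfrac12\ln(1-r^2)\le r^2\le4\theta^4s_{i,k}^2.$$

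All other scores contribute nothing.

In the null model, $s_{i,k}$ is a simple random walk in $k$. Once the randomness from all other sources is fixed, $n_i$ is a stopping time for this walk. By optional stopping,

$$\mathbf E_0\big[s_{i,k}^2\,\mathbf 1_{n_i>k}\big]\le\mathbf E_0\,s_{i,\min(k,n_i)}^2=\mathbf E_0\min(k,n_i)\le\mathbf E_0n_i.$$

We sum over $k<L$ and over $i$. The chain rule and Equation 5 give

$$\tfrac12\le\mathrm{KL}(\mathbf P_0\|\mathbf P_1)\le4\theta^4L\sum_i\mathbf E_0n_i\le324\,\epsilon^4L\min(S,RL).$$

This is the second inequality of the theorem. Multiplying it by the first gives $(RL)^2\ge1/(3888\,\epsilon^5)$, which implies the third. □

## References

[Aldous and Bandyopadhyay, 2001] Aldous, D. J. and Bandyopadhyay, A. (2001). How to combine fast heuristic Markov chain Monte Carlo with slow exact sampling. *Electronic Communications in Probability*, 6:79–89.

[Bhatnagar et al., 2011] Bhatnagar, N., Bogdanov, A., and Mossel, E. (2011). The computational complexity of estimating MCMC convergence time. In *Proceedings of APPROX/RANDOM*. arXiv:1007.0089.

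[Biswas et al., 2019] Biswas, N., Jacob, P. E., and Vanetti, P. (2019). Estimating convergence of Markov chains with L-lag couplings. In *Advances in Neural Information Processing Systems 32*.

[Cook et al., 2006] Cook, S. R., Gelman, A., and Rubin, D. B. (2006). Validation of software for Bayesian models using posterior quantiles. *Journal of Computational and Graphical Statistics*, 15:675–692.

[Cousins et al., 2020] Cousins, C., Haddadan, S., and Upfal, E. (2020). Making mean-estimation more efficient using an MCMC trace variance approach: DynaMITE. arXiv:2011.11129.

[Cusumano-Towner and Mansinghka, 2017] Cusumano-Towner, M. and Mansinghka, V. (2017). AIDE: An algorithm for measuring the accuracy of probabilistic inference algorithms. In *Advances in Neural Information Processing Systems 30*.

[Dagum and Horvitz, 1993] Dagum, P. and Horvitz, E. (1993). A Bayesian analysis of simulation algorithms for inference in belief networks. *Networks*, 23:499–516.

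[Dagum et al., 2000] Dagum, P., Karp, R., Luby, M., and Ross, S. (2000). An optimal algorithm for Monte Carlo estimation. *SIAM Journal on Computing*, 29:1484–1496.

[Dagum and Luby, 1997] Dagum, P. and Luby, M. (1997). An optimal approximation algorithm for Bayesian inference. *Artificial Intelligence*, 93:1–27.

[Garsia, 1965] Garsia, A. M. (1965). A simple proof of E. Hopf's maximal ergodic theorem. *Journal of Mathematics and Mechanics*, 14:381–382.

[Gelman and Rubin, 1992] Gelman, A. and Rubin, D. B. (1992). Inference from iterative simulation using multiple sequences. *Statistical Science*, 7:457–472.

[Geweke, 2004] Geweke, J. (2004). Getting it right: Joint distribution tests of posterior simulators. *Journal of the American Statistical Association*, 99:799–804.

[Geyer, 1992] Geyer, C. J. (1992). Practical Markov chain Monte Carlo. *Statistical Science*, 7:473–483.

[Grosse et al., 2016] Grosse, R. B., Ancha, S., and Roy, D. M. (2016). Measuring the reliability of MCMC inference with bidirectional Monte Carlo. In *Advances in Neural Information Processing Systems 29*. arXiv:1606.02275.

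[Henrion, 1988] Henrion, M. (1988). Propagating uncertainty in Bayesian networks by probabilistic logic sampling. In *Uncertainty in Artificial Intelligence 2*, pages 149–163. North-Holland.

[Hsu et al., 2019] Hsu, D., Kontorovich, A., Levin, D. A., Peres, Y., Szepesvári, C., and Wolfer, G. (2019). Mixing time estimation in reversible Markov chains from a single sample path. *Annals of Applied Probability*, 29:2439–2480.

[Jerrum et al., 1986] Jerrum, M., Valiant, L., and Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188.

[Kingman, 1962] Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324.

[Levin, 1973] Levin, L. A. (1973). Universal sequential search problems. *Problems of Information Transmission*, 9:265–266.

[Liu, 1996] Liu, J. S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing*, 6:113–119.

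[Modrák et al., 2025] Modrák, M., Moon, A. H., Kim, S., Bürkner, P., Huurre, N., Faltejsková, K., Gelman, A., and Vehtari, A. (2025). Simulation-based calibration checking for Bayesian computation: The choice of test quantities shapes sensitivity. *Bayesian Analysis*, 20.

[Pearl, 1987] Pearl, J. (1987). Evidential reasoning using stochastic simulation of causal models. *Artificial Intelligence*, 32:245–257.

[Propp and Wilson, 1996] Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9:223–252.

[Shachter and Peot, 1990] Shachter, R. and Peot, M. (1990). Simulation approaches to general probabilistic inference on belief networks. In *Uncertainty in Artificial Intelligence 5*, pages 221–231. Elsevier.

[Takács, 1967] Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes.* John Wiley & Sons.

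[Talts et al., 2018] Talts, S., Betancourt, M., Simpson, D., Vehtari, A., and Gelman, A. (2018). Validating Bayesian inference algorithms with simulation-based calibration. arXiv:1804.06788.

[Zdeborová and Krzakala, 2016] Zdeborová, L. and Krzakala, F. (2016). Statistical physics of inference: Thresholds and algorithms. *Advances in Physics*, 65:453–552.
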